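# Where the Library of Mirrors Ends: Which Deep Nets on 1-D Data Are Lasso Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeger et al. showed that certain deep networks trained on 1-D data are Lasso models with finite dictionaries. We determine exactly how far this equivalence extends for the absolute value activation and every other non-monotone leaky ReLU. A parallel architecture is a Lasso model on all 1-D data if and only if no hidden layer after the first has more than one neuron per unit. If $r\ge1$ such layers do, then on every sufficiently dense data set, matching the optimal value within a factor $1\pm\varepsilon$ requires $\Omega(\varepsilon^{-r/4})$ features. For bounded widths this exponent is tight up to a constant factor. The obstruction is a face of the convex hull of the features that projects onto the normalized completely positive matrices of order $r+1$. With two neurons per layer, it rules out a Lasso at depth 4, a second-order cone program at depth 5, and a semidefinite program of any size at depth 7.

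## 1 Introduction

A convex reformulation makes the global optimum of a neural network accessible and interpretable. Finite convex programs are known for two-layer ReLU networks [9] and for three-layer parallel networks [4]. Parallel networks of any depth have zero duality gap [15], but the resulting convex problem, like the infinite-width formulation of [2], has infinitely many features. We ask when finitely many suffice.

The most explicit answers concern 1-D inputs, where optimal two-layer networks are linear splines [12]. Zeger, Wang, Mishkin, Ergen, Candès and Pilanci [17] obtained finite Lasso dictionaries for deeper networks, and found that their features have breakpoints at reflections of the samples. For continuous activations, their theorems cover units with one neuron per layer, and three-layer units with two neurons whose weights have tied magnitudes. They leave larger widths and depths to future work. Zeger and Pilanci [16] extended the narrow absolute value case to higher input dimension. We show that for activations that fold the line, the first hidden layer can be widened freely and no other layer can.

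Let $\mathbf X=(x_1,\dots,x_N)$ be the samples and $\mathbf y\in\mathbb R^N$ the targets. The *training problem* of [17] is

$$V(\mathbf y)=\inf_\theta\ \frac12\|f_L(\mathbf X;\theta)-\mathbf y\|_2^2+\frac\beta L\sum_{\mathbf W\in\theta_w}\|\mathbf W\|_F^L, \tag{1.1}$$

where $\beta>0$, $L$ is the depth, and $\theta_w$ contains the weights but not the biases. The *Lasso problem* with dictionary matrix $\mathbf A$ is

$$V_{\mathbf A}(\mathbf y)=\min_{\mathbf z,\xi}\ \frac12\|\mathbf A\mathbf z+\xi\mathbf 1-\mathbf y\|_2^2+\beta\|\mathbf z\|_1. \tag{1.2}$$

As in [17], the dictionary must not depend on $\mathbf y$. Otherwise one could simply list the units of an optimal network. Our lower bounds allow any matrix that depends on $\mathbf X$, $\beta$ and the architecture, and they use only the optimal values.

Completely positive matrices have been used to reformulate vector-output ReLU networks [11] and linear networks [10]. Here they arise with scalar inputs and outputs, and serve as an obstruction through results of Fawzi [5], Averkov [1], and Bodirsky, Kummer and Thom [3]. Our proof also adapts three familiar ideas: a nearly tight product of Frobenius norms forces nearly rank-one weights [6], folds at most double the number of oscillations [14], and itineraries order the monotone pieces of an iterated map [7].

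Section 2 fixes the architectures, Section 3 states the results, and Section 4 gives a 16-point example. Proofs are in the appendices.

### 1.1 Contributions

- We classify the parallel architectures that have a finite dictionary (Theorem 3.1).
- For all other architectures, we bound the size of approximate dictionaries from below and above (Theorem 3.2).
- We find a completely positive face in the convex hull of the features (Theorem 3.3), which excludes group Lasso and semidefinite reformulations at small depths (Theorem 3.4).

### 1.2 Notation

Scalar functions act entrywise. The matrix $\mathbf P$ is the orthogonal projection onto $\mathbf 1^\perp$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and

$$\mathcal B_n=\operatorname{conv}\{\mathbf p\mathbf p^T:\mathbf p\in\Delta_n\}$$

is the set of completely positive matrices whose entries sum to one. All random variables denoted $U$ or $U_l$ take finitely many values.

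## 2 Neural net architectures

The activation is

$$\sigma(t)=\max\{t,-at\},\qquad 0<a\le1.$$

The case $a=1$ is the absolute value. Every leaky ReLU with slopes of opposite signs reduces to this form by changing signs of parameters and rescaling $\beta$. Monotone activations do not fold the line and are outside the scope of our lower bounds. See [8] for depth saturation of univariate ReLU networks.

Let $L\ge3$ and $k=L-1$. Fix widths $m_0=1$, $m_1,\dots,m_{k-1}\ge1$ and $m_k=1$. A *unit* is the function $\mathbf h_k$ defined by

$$\mathbf h_0=x,\qquad \mathbf h_l=\sigma(\mathbf h_{l-1}\mathbf W_l+\mathbf b_l),\qquad \mathbf W_l\in\mathbb R^{m_{l-1}\times m_l}.$$

A *parallel network* is $f_L=\xi+\sum_{i=1}^{m_L}\alpha_ig_i$, where the $g_i$ are units with separate parameters. The set $\theta_w$ consists of all the $\alpha_i$ and all the weight matrices. The decisive quantity is

$$r=\#\{l:\ 2\le l\le L-2,\ m_l\ge2\}.$$

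A *feature* is a function $\pm g+c$, where $c$ is a constant and $g$ is a unit with $\|\mathbf W_l\|_F\le1$ for all $l$. Features are 1-Lipschitz. We write $\mathcal F$ for the set of features, and call

$$K=\operatorname{conv}\{\mathbf Pf(\mathbf X):f\in\mathcal F\}$$

the *feature hull*.

## 3 Main results

Call $\mathbf X$ *$\rho$-dense* if there is an interval of length $\ell>0$ whose every point lies within $\rho\ell$ of a sample. *Sufficiently dense* means $\rho$-dense for a certain $\rho>0$ that depends only on $a$ and $L$. Equally spaced samples are sufficiently dense for all large $N$. Almost surely, so are i.i.d. samples from any distribution whose support contains an interval. Proofs for this section are in Appendix D.

### 3.1 Architectures with a finite dictionary

**Theorem 3.1 (only the first hidden layer can be wide).**

1. If $r=0$ and $m_L\ge N$, then every $\mathbf X$ has a dictionary $\mathbf A$ of $O(N^{2m_1+L-2})$ features with $V_{\mathbf A}=V$. An optimal network can be reconstructed from a Lasso solution. The implied constant depends only on $m_1$ and $L$.
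2. If $r\ge1$ and $\mathbf X$ is sufficiently dense, then no matrix $\mathbf A$ with finitely many columns satisfies $V_{\mathbf A}=V$. This holds for every $m_L\ge1$.

Thus the tied magnitudes of [17] are not needed for a finite dictionary at depth 3. At depth 4, one extra neuron per unit with untied weights already destroys the equivalence.

### 3.2 Approximate dictionaries

Let $M(\varepsilon)$ be the least number of columns in a matrix $\mathbf A$ such that

$$(1-\varepsilon)V(\mathbf y)\le V_{\mathbf A}(\mathbf y)\le(1+\varepsilon)V(\mathbf y)\quad\text{for all }\mathbf y.$$

**Theorem 3.2 (every wide layer raises the exponent).** Let $r\ge1$ and $m_L\ge N$, and let $\mathbf X$ be sufficiently dense. Put $\bar r=\sum_{l=1}^{k}(m_{l-1}m_l-1)$. There are $c,C>0$, independent of $\varepsilon$, such that

$$c\,\varepsilon^{-r/4}\le M(\varepsilon)\le C\varepsilon^{-\bar r}\qquad(0<\varepsilon<1/4).$$

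If $m_1,\dots,m_{L-2}\le m$, then $\bar r\le4m^2r$. So for bounded widths, $M(\varepsilon)=\varepsilon^{-\Theta(r)}$ on a fixed data set. By contrast, $M(\varepsilon)$ stays bounded when $r=0$.

### 3.3 Conic reformulations

Both lower bounds come from one geometric fact.

**Theorem 3.3 (a completely positive face).** If $r\ge1$ and $\mathbf X$ is sufficiently dense, then an affine map sends a face of $K$ onto $\mathcal B_{r+1}$.

The mechanism is as follows. Among features that oscillate as much as the depth permits, layer $l$ must act as an average of folds, with a random fold location $U_l$. Each earlier layer $j$ makes a mirror copy of this averaged fold, at a position determined by $\mathbb EU_j$. A sample inside the copy measures a probability from layer $l$ multiplied by a position from layer $j$. These products become the entries of $\mathbf p\mathbf p^T$.

A *semidefinite reformulation with block size $d$* is an identity

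$$V(\mathbf y)=\inf\{t:(\mathbf y,t)\in S\}\quad\text{for all }\mathbf y,$$

where $S$ is an affine image of a set defined by finitely many linear matrix inequalities of size at most $d$. The numbers of variables and constraints are unrestricted. The case $d=2$ is second-order cone programming, which includes the constrained group Lasso problems of [4, 9].

**Theorem 3.4 (conic lower bounds).** Let $\mathbf X$ be sufficiently dense and $m_L\ge1$. If $r\ge2$, every semidefinite reformulation has block size at least $r+1$. If $r\ge4$, there is no semidefinite reformulation.

When $m_1=\dots=m_{L-2}=2$, we have $r=L-3$. This gives the depths 4, 5 and 7 stated in the abstract.

## 4 A four-layer example

Take $\sigma(t)=|t|$, $L=4$, $(m_1,m_2)=(1,2)$, and the 16 samples

$$-11,\,-10,\,-8,\,-7,\,-5,\,-3,\,-2,\,0,\,1,\,2,\,4,\,5,\,6,\,7,\,10,\,11.$$

For $t\in[0,1]$, consider the feature

$$g_t(x)=\left|\frac{1-t}2\,\big||x-t|+t-5\big|+\frac{1+t}2\,\big||x-t|+t-7\big|+t-4\right|.$$

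It is affine on $[5,7]$, and has slopes $-1,+1,\dots,-1,+1$ on the eight intervals

$$[-11,-10],\ [-8,-7],\ [-3,-2],\ [-2,0],\ [1,2],\ [4,5],\ [7,10],\ [10,11]. \tag{4.1}$$

These properties cut out a face of $K$, and the face is the convex hull of the vectors $\mathbf Pg_t(\mathbf X)$ (Remark C.4). Direct evaluation gives

$$g_t(10)=0,\qquad g_t(1)=1+2t,\qquad g_t(-5)=3-2t+2t^2.$$

The vectors trace a parabola, so each is an extreme point of $K$. An exact dictionary would need all of them. In particular, the first mirror must range over the whole interval $[0,1]$, and no finite list of reflections and midpoints of the samples is enough.

## 5 Conclusion

For non-monotone leaky ReLUs, the Lasso equivalence of [17] holds exactly when the hidden layers after the first are narrow. Each further wide layer adds a dimension to a curved family of necessary features.

Two questions remain open. One is the exact exponent in Theorem 3.2. The other is whether second-order cone reformulations exist for $r=1$, and semidefinite ones for $1\le r\le3$. The set $\mathcal B_{r+1}$ has such representations in those cases, so a negative answer would need a different obstruction.

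## References

1. G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 2019. Numbering follows arXiv:1806.08656.
2. F. Bach, *Breaking the curse of dimensionality with convex neural networks*, JMLR, 2017.
3. M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, J. Eur. Math. Soc.; arXiv:2206.06312.
4. T. Ergen and M. Pilanci, *Global optimality beyond two layers: Training deep ReLU networks via convex programs*, ICML, 2021.
5. H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 2019.
6. N. Golowich, A. Rakhlin and O. Shamir, *Size-independent sample complexity of neural networks*, COLT, 2018.
7. J. Milnor and W. Thurston, *On iterated maps of the interval*, Lecture Notes in Math. 1342, 1988.
8. J. Nakhleh and R. D. Nowak, *Deep neural variation spaces: A unifying perspective on depth and complexity*, arXiv:2607.05546.
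9. M. Pilanci and T. Ergen, *Neural networks are convex regularizers*, ICML, 2020.
10. K. Prakhya and A. Yurtsever, *Exact convex reformulations of linear neural networks via completely positive lifting*, arXiv:2605.17692.
11. A. Sahiner, T. Ergen, J. Pauly and M. Pilanci, *Vector-output ReLU neural network problems are copositive programs*, ICLR, 2021.
12. P. Savarese, I. Evron, D. Soudry and N. Srebro, *How do infinite width bounded norm networks look in function space?*, COLT, 2019.
13. C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM J. Appl. Algebra Geom., 2021. Numbering follows arXiv:2004.04196.
14. M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.
15. Y. Wang, T. Ergen and M. Pilanci, *Parallel deep neural networks have zero duality gap*, ICLR, 2023.
16. E. Zeger and M. Pilanci, *Black boxes and looking glasses*, arXiv:2410.04279.
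17. E. Zeger, Y. Wang, A. Mishkin, T. Ergen, E. Candès and M. Pilanci, *A library of mirrors: Deep neural nets in low dimensions are convex Lasso models with reflection features*, arXiv:2403.01046.

## Appendix A. Definitions and preliminaries

Let $K_{\mathbf A}=\operatorname{conv}\{\pm\mathbf P\mathbf A_i\}$, where the $\mathbf A_i$ are the columns of $\mathbf A$. Polars are taken inside $\mathbf 1^\perp$, and $V^*$ is the convex conjugate of $V$. The first lemma uses the standard rescaling argument, as in [15, 17].

**Lemma A.1.**

1. The set $K$ is compact.
2. For every $m_L\ge1$, we have $\operatorname{dom}V^*=\beta K^\circ$ and $\operatorname{dom}V_{\mathbf A}^*=\beta K_{\mathbf A}^\circ$.
3. Suppose $m_L\ge N$, the columns of $\mathbf A$ are evaluations of features, and $\nu K\subset K_{\mathbf A}$ for some $0<\nu\le1$. Then $V\le V_{\mathbf A}\le V/\nu$. If $\nu=1$, a Lasso solution yields an optimal network.

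*Proof.* (1) Let $B$ be the convex hull of the samples, and process the neurons layer by layer. If a pre-activation has no zero on $B$, shift its bias until it first has one. This changes the neuron's output on $B$ by a constant, which the next biases or the additive constant absorb. All pre-activations are then 1-Lipschitz and vanish somewhere on $B$, so the biases are uniformly bounded. Hence $K$ is the convex hull of a compact set.

(2) By homogeneity, a term $\alpha g$ is either constant or equal to $tf$, with $f\in\mathcal F$ and $t=|\alpha|\prod_l\|\mathbf W_l\|_F$. By the AM-GM inequality, its penalty is at least $\beta t$. Conversely, scaling all weights by $t^{1/L}$ realizes $tf$, up to a constant, with penalty at most $\beta t$. Therefore

$$V(\mathbf y)=\inf_{\xi,\ t_i\ge0,\ f_i\in\mathcal F}\ \frac12\Big\|\xi\mathbf 1+\sum_{i=1}^{m_L}t_if_i(\mathbf X)-\mathbf y\Big\|^2+\beta\sum_{i=1}^{m_L}t_i. \tag{A.1}$$

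It follows that

$$V^*(\lambda)=\tfrac12\|\lambda\|^2+\sup_{\xi,t_i,f_i}\Big\{\xi\lambda^T\mathbf 1+\sum_it_i\big(\lambda^Tf_i(\mathbf X)-\beta\big)\Big\},$$

which is finite exactly on $\beta K^\circ$. The same computation applies to (1.2).

(3) Each $f(\mathbf X)$ equals $\mathbf A\mathbf z+c\mathbf 1$ with $\|\mathbf z\|_1\le1/\nu$, so $V_{\mathbf A}\le V/\nu$. The Lasso has a solution with at most $N$ nonzero entries. This solution is feasible in (A.1) with the same objective. ∎

**Lemma A.2.** Consider a family of units, each computing a feature, indexed by $\vartheta$ in a polyhedron in $\mathbb R^q$. Suppose that once a linear branch of $\sigma$ is chosen at every neuron, all pre-activations at a fixed input are affine in $\vartheta$. Then the convex hull of the vectors $\mathbf Pg_\vartheta(\mathbf X)$ is a polytope with $O(N^q)$ vertices. The constant depends only on $q$, the number of neurons, and the number of inequalities defining the polyhedron.

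*Proof.* Choose a branch for every pair of a neuron and a sample. The consistent parameters form a polyhedron, on which $\mathbf Pg_\vartheta(\mathbf X)$ is affine and bounded. Its image is a polytope, each of whose vertices is the image of a minimal face. A minimal face is an intersection of at most $q$ defining hyperplanes. A pre-activation on one sample depends only on the branches chosen for that sample, so only $O(N)$ hyperplanes occur over all choices. ∎

## Appendix B. Features with maximal oscillation

### B.1 Reduction to scalar maps

The *soft fold* associated with a random variable $U$ is

$$\psi_U(t)=\mathbb E[U+\sigma(t-U)]=t+(1+a)\mathbb E(U-t)_+.$$

If $U$ takes the values $c_j$ with probabilities $q_j$, then

$$\psi_U(t)=\mathbb EU+\sum_j\sqrt{q_j}\,\sigma\big(\sqrt{q_j}(t-c_j)\big).$$

Hence $\psi_{U_k}\circ\dots\circ\psi_{U_1}$ is a feature whenever each $U_l$ takes at most $m_l$ values. Its weights are $\mathbf W_l=\sqrt{\mathbf q_{l-1}}^{\,T}\sqrt{\mathbf q_l}$, where $\mathbf q_l$ is the row of probabilities of $U_l$ and $\mathbf q_0=1$.

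More generally, a *layer map anchored at $x_*$* is a continuous piecewise linear function with $\psi(x_*)=x_*$ and right derivative

$$\psi'(t)=1-(1+a)\Pr\big(t<U<x_*\ \text{ or }\ x_*<U\le t\big), \tag{B.1}$$

where $U$ never equals $x_*$. It is the soft fold $\psi_U$ if $U<x_*$ always. Given maps $\psi_1,\dots,\psi_k$, write $G_l=\psi_l\circ\dots\circ\psi_1$ and $G_0(x)=x$.

**Lemma B.1.** Let $f\in\mathcal F$ have average slope $1-\delta$ on an interval $I$, where $\delta\ge0$ is below a constant depending on $a$ and $k$. There are $x_*\in\operatorname{int}I$ and layer maps anchored at $x_*$, with $U_l$ taking at most $m_l$ values, such that

$$|f(x)-f(x_*)-G_k(x)+x_*|\le C\sqrt\delta\,|x-x_*|\quad\text{for all }x.$$

Here $C$ depends only on $a$ and $k$.

*Proof.* Choose $x_*\in\operatorname{int}I$ with $f'(x_*)\ge1-\delta$, such that near $x_*$ every pre-activation is affine and either nonzero or constant. The second requirement excludes only finitely many points.

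Let $\mathbf d_l$ and $\mathbf o_l$ be the derivatives at $x_*$ of the pre-activations and outputs of layer $l$, with $\mathbf o_0=1$. Then $\mathbf d_l=\mathbf o_{l-1}\mathbf W_l$ and $o_{lj}\in\{d_{lj},-ad_{lj}\}$. Thus

$$1\ge\|\mathbf d_1\|\ge\|\mathbf o_1\|\ge\dots\ge\|\mathbf d_k\|\ge\|\mathbf o_k\|\ge1-\delta,$$

and

$$\|\mathbf W_l-\mathbf o_{l-1}^T\mathbf d_l\|_F^2=\|\mathbf W_l\|_F^2-(2-\|\mathbf o_{l-1}\|^2)\|\mathbf d_l\|^2\le2\delta.$$

Coordinates with $|o_{lj}|<|d_{lj}|$ occur only if $a<1$, and summing over them gives $(1-a^2)\sum d_{lj}^2\le2\delta$. Set these coordinates to zero and normalize. This gives unit vectors $\hat{\mathbf d}_l,\hat{\mathbf o}_l$ within $O(\sqrt\delta)$ of $\mathbf d_l,\mathbf o_l$.

Replace $\mathbf W_l$ by $\hat{\mathbf o}_{l-1}^T\hat{\mathbf d}_l$, where $\hat{\mathbf o}_0=1$. Choose the new biases to preserve the pre-activations $c_{lj}$ at $x_*$. Each weight matrix changes by $O(\sqrt\delta)$, so by induction the new outputs $\hat{\mathbf h}_l(x)$ differ from the old ones by $O(\sqrt\delta)|x-x_*|$.

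Put $t_l=x_*+(\hat{\mathbf h}_l(x)-\hat{\mathbf h}_l(x_*))\hat{\mathbf o}_l^T$. Then $t_0=x$ and

$$t_l=x_*+\sum_j\hat o_{lj}\Big[\sigma\big(c_{lj}+\hat d_{lj}(t_{l-1}-x_*)\big)-\sigma(c_{lj})\Big].$$

As a function of $t_{l-1}$, each nonzero summand has slope $q_j=\hat d_{lj}^2$ near $x_*$, and slope $-aq_j$ beyond its single breakpoint. The $q_j$ sum to one, so $t_l$ is a layer map applied to $t_{l-1}$. Finally, $f'(x_*)>0$ implies that the sign in $f=\pm\mathbf h_k+c$ is $\hat{\mathbf o}_k$. The modified feature is therefore $t_k$ plus a constant. ∎

### B.2 Frames

For a binary word $e$, let $|e|$ be its number of ones. Order $\{0,1\}^k$ as follows. Among words with a common prefix $c$, those continuing with $0$ lie to the right if $|c|$ is even, and to the left if $|c|$ is odd. This is the reflected Gray order. Its rightmost word is $0^k$, and consecutive words differ in one letter.

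A *frame* is a family of closed intervals $I_e$, $e\in\{0,1\}^k$, with positive lengths and disjoint interiors, arranged in this order. We call them *leaves*. For a shorter word $e$, let $I_e$ be the convex hull of the leaves whose words begin with $e$.

If $e$ has length $l-1$, the closed interval between $I_{e0}$ and $I_{e1}$ is the *gap* $\Gamma_e$ of *layer* $l$. It may be a single point. Its two adjacent leaves have the words $e0w$ and $e1w$, where $w=10\cdots0$ has length $k-l$ and is empty if $l=k$.

A function *fits* the frame if it has slope $(-a)^{|e|}$ throughout each leaf $I_e$. Let $\operatorname{sl}_e(f)$ be the average slope of $f$ on $I_e$, and define

$$\delta_1(f)=1-\operatorname{sl}_{0^k}(f),\qquad \delta_2(f)=(1+a)^k-\sum_{e\in\{0,1\}^k}(-1)^{|e|}\operatorname{sl}_e(f).$$

When the endpoints of the leaves are samples, both are affine functions of $\mathbf Pf(\mathbf X)$.

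**Lemma B.2.** Let $\psi_1,\dots,\psi_k$ be layer maps anchored at $x_*\in\operatorname{int}I_{0^k}$. Choose points $w_e\in\operatorname{int}I_e$ near which all the $G_l$ are affine, and put

$$D=(1+a)^k-\sum_e(-1)^{|e|}G_k'(w_e).$$

Then $D\ge0$, and

$$\big|\psi_l'(G_{l-1}(w_e))-(-a)^{e_l}\big|\le2D/a^k\quad\text{for all }e,l. \tag{B.2}$$

If $D=0$, every $\psi_l$ is a soft fold.

*Proof.* By (B.1), $\psi_l'$ takes values in $[-a,1]$. It is nondecreasing to the left of $x_*$ and nonincreasing to the right. A negative value requires probability greater than $1/(1+a)\ge1/2$ on one side of $x_*$. So $H_l=\{\psi_l'<0\}$ is empty or a half-line.

The *itinerary* of $x$ is the word whose $l$th letter is $\mathbf 1\{G_{l-1}(x)\in H_l\}$. For a word $c$ of length $l$, let $C_c$ be the set of points whose itinerary begins with $c$. By induction, $C_c$ is an interval, possibly empty, on which $(-1)^{|c|}G_l$ is nondecreasing.

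Fix $c$ of length $k$. On $C_c$, the function $|\psi_l'\circ G_{l-1}|$ is at most $a^{c_l}$ and its superlevel sets are intervals. It is therefore a nonnegative combination of indicators of intervals, with total weight at most $a^{c_l}$. The product over $l$ has the same form, with total weight at most $a^{|c|}$. The signs $(-1)^{|e|}$ alternate, so their sum over the points $w_e$ in any interval is $0$ or $\pm1$. The chain rule now gives

$$S_c:=\sum_{e:\,w_e\in C_c}(-1)^{|e|}G_k'(w_e)\le a^{|c|}.$$

Hence $D=\sum_c(a^{|c|}-S_c)\ge0$.

If $D\ge a^k$, then (B.2) is trivial. Otherwise every $S_c$ is positive. Each of the $2^k$ classes then contains exactly one point $w_e$, and $G_k'(w_e)$ has sign $(-1)^{|e|}$.

The interval $C_{0^k}$ contains $x_*$. It cannot contain the second point $w_e$ from the right, where $G_k'<0$, so it contains $w_{0^k}$. Thus $C_{0^l}$ lies to the right of the nonempty interval $C_{0^{l-1}1}$. Since $G_{l-1}$ is nondecreasing on their union, $H_l$ is a left half-line. This holds for all $l$, so the classes occur in Gray order and $w_e\in C_e$. Consequently

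$$\prod_l\frac{|\psi_l'(G_{l-1}(w_e))|}{a^{e_l}}=\frac{S_e}{a^{|e|}}\ge1-\frac D{a^k}.$$

Every factor is at most one, which proves (B.2). If $D=0$, then $\psi_l'$ attains $-a$ to the left of $x_*$, and (B.1) forces $U_l<x_*$. ∎

Averaging $D$ over independent uniform points $w_e\in I_e$ gives $\delta_2(G_k)$.

### B.3 Mirror images

Given $U_1,\dots,U_k$, put $s_l=\mathbb EU_l$. Define scaled reflections and their compositions by

$$R_l(t)=s_l-\frac{t-s_l}a,\qquad R_e=R_1^{e_1}\circ\dots\circ R_l^{e_l}\quad(e\in\{0,1\}^l).$$

The soft fold $\psi_{U_l}$ is the identity on $[\max U_l,\infty)$ and equals $R_l^{-1}$ on $(-\infty,\min U_l]$. The slope of $R_e^{-1}$ is $(-a)^{|e|}$.

**Lemma B.3.** Every feature has $\delta_1\ge0$, and every feature with $\delta_1=0$ has $\delta_2\ge0$. For $f\in\mathcal F$, the following are equivalent:

- (a) $\delta_1(f)=\delta_2(f)=0$.
- (b) $f$ fits the frame.
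- (c) Up to a constant, $f=\psi_{U_k}\circ\dots\circ\psi_{U_1}$, where $R_e(U_l)\in\Gamma_e$ for every gap $\Gamma_e$ of every layer $l$.

In case (c), if $\Gamma_e=[x^-,x^+]$ is a gap of layer $l$, then

$$f(x)-f(x^-)=\lambda_e(x-x^-)+\gamma_e\,\mathbb E\big(x-R_e(U_l)\big)_+\qquad(x\in\Gamma_e). \tag{B.3}$$

The numbers $\lambda_e$ and $\gamma_e\ne0$ depend only on $e$, $k$ and $a$.

*Proof.* Features are 1-Lipschitz, so $\delta_1\ge0$. If $\delta_1=0$, then Lemma B.1 gives $f=G_k+\text{const}$, and Lemma B.2 gives $\delta_2\ge0$.

Assume (a). Then $D=0$ almost everywhere, so the layer maps are soft folds. By (B.2) and continuity, for every word $e$ of length $l-1$,

$$G_{l-1}\ge\max U_l\ \text{ on the leaves in }I_{e0},\qquad G_{l-1}\le\min U_l\ \text{ on the leaves in }I_{e1}. \tag{B.4}$$

Suppose inductively that $G_{l-1}=R_e^{-1}$ on $I_e$. This map is affine, so (B.4) extends to all of $I_{e0}$ and $I_{e1}$. Hence $G_l$ equals $R_{e0}^{-1}$ and $R_{e1}^{-1}$ on these intervals. By the ordering rule, (B.4) is also equivalent to $R_e(U_l)\in\Gamma_e$. This proves (c).

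The same induction, starting from (c), proves (B.4) and (b). Finally, (b) implies (a) because $\sum_ea^{|e|}=(1+a)^k$.

For (B.3), note that $G_l=\psi_{U_l}\circ R_e^{-1}$ on $\Gamma_e$. This function has the form (B.3), which settles the case $l=k$. Let $l<k$. Since $G_l$ is convex on the gap, it attains its maximum at an endpoint $x'$. That endpoint lies in a leaf whose letters after position $l$ are $10\cdots0$. By (B.4),

$$G_l\le G_l(x')\le\min U_{l+1}\quad\text{on }\Gamma_e.$$

Therefore $G_{l+1}=R_{l+1}^{-1}\circ G_l\ge G_{l+1}(x')$ on the gap. Again by (B.4), $G_{l+1}(x')\ge\max U_j$ for all $j>l+1$, so the remaining layers act as the identity. Thus $f=\text{const}-aG_l$ on $\Gamma_e$. ∎

Suppose the endpoints of $\Gamma_e$ are samples, and let $\chi$ be a continuous piecewise linear function on $\Gamma_e$ with breakpoints at samples. Then $\chi$ is a linear combination of a constant and functions $u\mapsto(x-u)_+$, where $x\in\Gamma_e$ is a sample. So (B.3) has the following consequence:

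> **(★)** On the features that fit the frame, $\mathbb E\chi(R_e(U_l))$ equals a fixed affine function of $\mathbf Pf(\mathbf X)$, involving only samples in $\Gamma_e$.

## Appendix C. Construction of the completely positive face

### C.1 Placing the samples

Assume $r\ge1$, so that $k\ge3$. Let

$$J=\{1\}\cup\{l:2\le l\le k-1,\ m_l\ge2\},$$

and index the coordinates of $\Delta=\Delta_{r+1}$ by $J$. Write $\Gamma^l=\Gamma_{0^{l-1}}$ for the rightmost gap of layer $l$, and put $\Gamma^*=\Gamma_{1^{k-1}}$. All other gaps are *ordinary*.

Write $R^{\mathbf s}$ for the reflections with centers $\mathbf s$. Then

$$R^{\mathbf s}_{1^{k-1}}(t)=\sum_{l<k}\omega_ls_l+(-1/a)^{k-1}t,\qquad \omega_l=(1+1/a)(-1/a)^{l-1}\ne0. \tag{C.1}$$

**Definition C.1.** A *design* consists of a frame, points $\zeta_l\in\operatorname{int}\Gamma^l$ for $l\in J\setminus\{1\}$, and points $\zeta_{jl}$ for $j<l$ in $J$, subject to three conditions.

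**(D1)** For $l\notin J$, $\Gamma^l$ is a point $u_l$. For $l\in J$, it has endpoints $u_l,u_l'$. The gap $\Gamma^*$ is a point $\kappa$. With $\eta=\kappa-R^{\mathbf u}_{1^{k-1}}(u_k)$,

$$0<\eta\le\omega_l(u_l'-u_l)\qquad(l\in J).$$

Define $s_l(\mathbf p)=u_l+\eta p_l/\omega_l$ for $l\in J$, and $s_l(\mathbf p)=u_l$ otherwise. By (D1), $s_l(\mathbf p)\in\Gamma^l$ for $\mathbf p\in\Delta$.

**(D2)** For every $\mathbf p\in\Delta$, every ordinary gap $\Gamma_e$ of layer $l$ contains $R_e^{\mathbf s(\mathbf p)}(\Gamma^l)$.

**(D3)** For every $\mathbf p\in\Delta$, we have $\zeta_{jl}\in R_j^{\mathbf s(\mathbf p)}(\Gamma^l)$.

The *points* of the design are the endpoints of its leaves and the points $\zeta$.

A design is *strict* if the inequalities in (D1) are strict, (D3) holds with the interior, and the following hold for every $\mathbf s\in\Gamma^1\times\dots\times\Gamma^k$:

$$R_e^{\mathbf s}(\Gamma^l)\subset\operatorname{int}\Gamma_e\ \text{ for each ordinary gap of layer }l,\qquad R^{\mathbf s}_{1^{k-1}}(u_k)\in\operatorname{int}I_{1^{k-1}}. \tag{C.2}$$

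**Lemma C.2.** Every sufficiently dense data set contains the points of a strict design.

*Proof.* Put $u_l=-(a/(1+a))^l$ for $0\le l\le k$. Then $R_l^{\mathbf u}$ maps $[u_l,0]$ onto $[u_{l-1},u_l]$. By induction, the intervals $R_e^{\mathbf u}([u_k,0])$, $e\in\{0,1\}^k$, form a frame. Its gaps of layer $l$ are the single points $R_e^{\mathbf u}(u_l)$. Modify it in three steps, keeping all leaves of positive length.

1. Widen each ordinary gap to a small interval around it.
2. For $l\in J$, choose $u_l'$ with $\omega_l(u_l'-u_l)>0$, so close to $u_l$ that (C.2) holds. Let $\zeta_l$ be the midpoint of $\Gamma^l$, and put $\zeta_{jl}=R_j^{\mathbf u}(\zeta_l)$.
3. Move the point $\Gamma^*$ to the right by a small $\eta>0$.

As $\eta\to0$, we have $\mathbf s(\mathbf p)\to\mathbf u$ uniformly. So the design is strict for small $\eta$.

By compactness, strictness survives small perturbations of the points. It also survives increasing affine changes of the line. A $\rho$-dense set with small enough $\rho$ contains such a perturbed copy. ∎

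### C.2 Reading off products

Fix a design contained in $\mathbf X$. For $\mathbf p\in\Delta$, let $f_{\mathbf p}$ be the composition of soft folds with the following locations:

- For $l\in J\setminus\{1\}$, $U_l$ takes values in $\{u_l,u_l'\}$ and has mean $s_l(\mathbf p)$.
- For every other $l$, $U_l$ is the constant $s_l(\mathbf p)$.

Only wide layers use two values, so $f_{\mathbf p}\in\mathcal F$. By (C.1), (D1), (D2) and Lemma B.3, $f_{\mathbf p}$ fits the frame.

Let $\Lambda_l$ be the tent function that vanishes at the endpoints of $\Gamma^l$ and equals one at $\zeta_l$. Let $\delta_3$ be the affine function supplied by (★) that satisfies

$$\delta_3(f)=\sum_{l\in J\setminus\{1\}}\mathbb E\Lambda_l(U_l)$$

on features that fit the frame.

**Lemma C.3.** The set $F=\{\mathbf v\in K:\delta_1=\delta_2=\delta_3=0\}$ is a face of $K$. There is an affine map $\Phi$ with $\Phi(F)=\mathcal B_{r+1}$ and $\Phi(\mathbf Pf_{\mathbf p}(\mathbf X))=\mathbf p\mathbf p^T$.

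*Proof.* Each of $\delta_1,\delta_2,\delta_3$ is nonnegative on the features where its predecessors vanish. Hence $F$ is a face, and it is the convex hull of the centered features on which all three vanish. These include every $f_{\mathbf p}$.

Let $f$ be any such feature, written as in Lemma B.3(c). For $l\in J$, put $p_l=\omega_l(s_l-u_l)/\eta$. By (★), $p_l$ is affine in $\mathbf Pf(\mathbf X)$. Since $U_l\in\Gamma^l$, we have $p_l\ge0$ for $l\in J$, and $U_l=u_l$ for $l\notin J$. The condition at $\Gamma^*$ reads $R_{1^{k-1}}(u_k)=\kappa$. By (C.1), it says that $\sum_lp_l=1$. Thus $\mathbf p\in\Delta$ and $\mathbf s=\mathbf s(\mathbf p)$.

Let $j<l$ lie in $J$. Since $\delta_3=0$, the variable $U_l$ takes values in $\{u_l,u_l'\}$. Let $u_l^+$ be the larger of the two. The map $R_j$ is decreasing, so (D3) gives

$$\mathbb E\big(\zeta_{jl}-R_j(U_l)\big)_+=\Pr(U_l=u_l^+)\cdot\big(\zeta_{jl}-R_j(u_l^+)\big). \tag{C.3}$$

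By (D2), $\zeta_{jl}$ lies in the gap with word $0^{j-1}10^{l-j-1}$. So by (★), the left side of (C.3) is affine in $\mathbf Pf(\mathbf X)$.

On the right side, the first factor is a nonconstant affine function of $p_l$, and the second is a nonconstant affine function of $p_j$. Solving (C.3) expresses $p_jp_l$ as a fixed affine function of $\mathbf Pf(\mathbf X)$. The same then holds for $p_l^2=p_l-\sum_{j\ne l}p_jp_l$. These expressions define $\Phi$. ∎

**Remark C.4.** The example in Section 4 is a design. Its leaves are (4.1), and

$$(u_1,u_1')=(0,1),\quad(u_2,u_2')=(7,5),\quad u_3=10,\quad\kappa=-2,\quad\zeta_2=6,\quad\zeta_{12}=-5.$$

Here $\eta=2$, and $\mathbf p=(t,1-t)$ gives $\mathbf s=(t,6+t,10)$. The ordinary gaps $[-7,-3]$, $[2,4]$ and $[-10,-8]$ contain $[2t-7,2t-5]$, $2+2t$ and $2t-10$, respectively. Also $f_{\mathbf p}=g_t+10$. No sample lies in the interior of $\Gamma^1$, so $U_1$ affects the sample values only through its mean. Hence $F=\operatorname{conv}\{\mathbf Pg_t(\mathbf X):0\le t\le1\}$.

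### C.3 Stability

**Lemma C.5.** Let $\mathbf X$ consist of the points of a strict design. There are $C_1,C_2,C_3>0$ such that every $f\in\mathcal F$ satisfies

$$\min_{\mathbf p\in\Delta}\|\mathbf P(f-f_{\mathbf p})(\mathbf X)\|\le C_1\sqrt{\delta_1(f)}+C_2\delta_2(f)+C_3\delta_3(f).$$

*Proof.* Write $\|g\|_{\mathbf X}=\|\mathbf Pg(\mathbf X)\|$. Constants below depend only on the design and the architecture.

*Step 1: pass to layer maps.* There is a composition $f_1$ of layer maps, anchored at some $x_*\in\operatorname{int}I_{0^k}$, such that

$$\|f-f_1\|_{\mathbf X}\le C\sqrt{\delta_1(f)}. \tag{C.4}$$

For small $\delta_1(f)$ this is Lemma B.1. Otherwise any $f_{\mathbf p}$ will do, since $K$ is bounded.

*Step 2: move the folds into their gaps.* Put $\tau=\delta_2(f_1)\ge0$. Let $B$ be the interval centered at $x_*$ with radius $\max\mathbf X-\min\mathbf X$. Layer maps anchored at $x_*$ are 1-Lipschitz and send $B$ into itself. Let $\tilde U_l$ be the point of $\Gamma^l$ nearest to $U_l$. We show by induction that $\psi_l=\psi_{\tilde U_l}+O(\tau)$ on $B$.

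The interval $I_{0^{l-1}}$ lies to the right of $\Gamma^1,\dots,\Gamma^{l-1}$. So the induction hypothesis gives $G_{l-1}(x)=x+O(\tau)$ there. Let $I^-$ and $I^+$ be the leaves immediately to the left and right of $\Gamma^l$. Averaging (B.2) gives

$$\int_{I^-}\big(\psi_l'(G_{l-1}(x))+a\big)\,dx+\int_{I^+}\big(1-\psi_l'(G_{l-1}(x))\big)\,dx=O(\tau).$$

The total variation of $\psi_l'$ is at most 2, so replacing $G_{l-1}(x)$ by $x$ changes these integrals by $O(\tau)$. By (B.1), the first integral then yields

$$\Pr(U_l>x_*)=O(\tau),\qquad\int_{I^-}\Pr(U_l\le x)\,dx=O(\tau).$$

Given this, the second yields $\int_{I^+}\Pr(U_l>x)\,dx=O(\tau)$. By monotonicity of the probabilities, the two integral bounds extend to the parts of $B$ to the left and right of $\Gamma^l$.

Now $\psi_l'(x)=1-(1+a)\Pr(U_l>x)+O(\tau)$ everywhere. Therefore $\int_B|\psi_l'-\psi_{\tilde U_l}'|=O(\tau)$. Both maps fix $x_*$, which completes the induction. The composition $f_2=\psi_{\tilde U_k}\circ\dots\circ\psi_{\tilde U_1}$ thus satisfies

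$$\|f_1-f_2\|_{\mathbf X}\le C\delta_2(f_1). \tag{C.5}$$

*Step 3: round to the face.* For $l\in J$, put $p_l=\omega_l(\mathbb E\tilde U_l-u_l)/\eta\ge0$. By (C.1), (C.2) and Lemma B.3, $f_2$ fits the frame obtained by moving $\Gamma^*$ from $\kappa$ to

$$\kappa'=\kappa+\eta\Big(\sum_lp_l-1\Big).$$

It has the prescribed slopes on the original leaves, except between $\kappa$ and $\kappa'$, where its slope has the wrong sign. Formula (B.3) still holds on each $\Gamma^l$. Hence, for some $c>0$,

$$\delta_2(f_2)\ge c\Big|\sum_lp_l-1\Big|,\qquad\delta_3(f_2)\ge c\sum_{l\in J\setminus\{1\}}\mathbb E\operatorname{dist}\big(\tilde U_l,\{u_l,u_l'\}\big).$$

Put $\tau'=\delta_2(f_2)+\delta_3(f_2)$. Replace $\tilde U_1$ by its mean, which changes no sample value. For $l\in J\setminus\{1\}$, round $\tilde U_l$ to the nearer endpoint of $\Gamma^l$. Since $|\psi_U-\psi_{U'}|\le2\mathbb E|U-U'|$, this changes the function and $\mathbf p$ by $O(\tau')$.

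The resulting function is given by the formula defining $f_{\mathbf p}$, which is Lipschitz in $\mathbf p$. The vector $\mathbf p$ is nonnegative with sum $1+O(\tau')$, so it lies within $O(\tau')$ of $\Delta$. Therefore

$$\min_{\mathbf p\in\Delta}\|f_2-f_{\mathbf p}\|_{\mathbf X}\le C\big(\delta_2(f_2)+\delta_3(f_2)\big). \tag{C.6}$$

Finally, $\delta_i(g)\le\delta_i(f)+C\|f-g\|_{\mathbf X}$ for every $g$, because each $\delta_i$ is affine. Substitute this into (C.5) and (C.6), and combine them with (C.4). ∎

## Appendix D. Proofs of results in Section 3

For $\mathbf p\in\Delta$, define the affine function

$$\ell_{\mathbf p}(\mathbf Z)=\operatorname{tr}\mathbf Z-2\mathbf p^T\mathbf Z\mathbf 1+\|\mathbf p\|^2.$$

For $\mathbf q\in\Delta$, it satisfies

$$\ell_{\mathbf p}(\mathbf q\mathbf q^T)=\|\mathbf p-\mathbf q\|^2,\qquad\ell_{\mathbf p}+\ell_{\mathbf q}=2\ell_{(\mathbf p+\mathbf q)/2}+\tfrac12\|\mathbf p-\mathbf q\|^2. \tag{D.1}$$

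**Proof of Theorem 3.3.** Combine Lemmas C.2 and C.3. ∎

**Proof of Theorem 3.1.** Let $r=0$. The weights $\mathbf W_3,\dots,\mathbf W_k$ are scalars. For a nonconstant unit, homogeneity lets us move their magnitudes into $\mathbf W_2$, so we may assume they are $\pm1$. The second pre-activation can be written as

$$\sum_{j=1}^{m_1}\pm\sigma(w_jx+c_j)+b_2,\qquad w_j=|(\mathbf W_2)_j|\,(\mathbf W_1)_j.$$

By the Cauchy-Schwarz inequality, $\|\mathbf w\|_1\le1$. Conversely, every such expression with $\|\mathbf w\|_1\le1$ is realized by weights of magnitude $\sqrt{|w_j|}$. Terms with $w_j=0$ are absorbed into $b_2$.

For each of the finitely many choices of signs, Lemma A.2 applies to the $2m_1+L-2$ parameters $(\mathbf w,\mathbf c,b_2,\dots,b_k)$. So $K$ is the convex hull of $O(N^{2m_1+L-2})$ centered features, and Lemma A.1(3) proves part 1.

For part 2, suppose $V=V_{\mathbf A}$. By Lemma A.1 and the bipolar theorem, $K=K_{\mathbf A}$ is a polytope. By Theorem 3.3, so is $\mathcal B_{r+1}$. But (D.1) shows that each of the infinitely many matrices $\mathbf p\mathbf p^T$ is an exposed point of $\mathcal B_{r+1}$, a contradiction. ∎

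**Proof of Theorem 3.2.** *Lower bound.* Suppose $\mathbf A$ has $M$ columns and $(1-\varepsilon)V\le V_{\mathbf A}\le(1+\varepsilon)V$. Taking conjugates and applying Lemma A.1 gives

$$(1-\varepsilon)K^\circ\subset K_{\mathbf A}^\circ\subset(1+\varepsilon)K^\circ.$$

So the polytope $Q=(1-\varepsilon)K_{\mathbf A}$ has at most $2M$ vertices, and $(1-2\varepsilon)K\subset Q\subset K$. Restricting to a subset of the samples and centering preserves both properties. By Lemma C.2, we may therefore assume that $\mathbf X$ consists of the points of a strict design.

Apply Lemmas C.3 and C.5, together with $\sqrt{\delta_1}\le\delta_1/\sqrt\varepsilon+\sqrt\varepsilon$. The functions $\ell_{\mathbf p}\circ\Phi$ have a common Lipschitz constant. After multiplying $C_1,C_2,C_3$ by it, the affine function

$$E_{\mathbf p}=\ell_{\mathbf p}\circ\Phi+C_1\big(\delta_1/\sqrt\varepsilon+\sqrt\varepsilon\big)+C_2\delta_2+C_3\delta_3$$

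is nonnegative on all centered features, and hence on $K$, for every $\mathbf p\in\Delta$.

The point $(1-2\varepsilon)\mathbf Pf_{\mathbf p}(\mathbf X)$ lies in $Q$. At this point, $\ell_{\mathbf p}\circ\Phi$ and the three $\delta_i$ are $O(\varepsilon)$, so $E_{\mathbf p}\le C\sqrt\varepsilon$. Thus some vertex $\mathbf v_{\mathbf p}$ of $Q$ satisfies $E_{\mathbf p}(\mathbf v_{\mathbf p})\le C\sqrt\varepsilon$.

If $\mathbf v_{\mathbf p}=\mathbf v_{\mathbf q}$, then (D.1) and $E_{(\mathbf p+\mathbf q)/2}\ge0$ imply

$$\|\mathbf p-\mathbf q\|^2\le4C\sqrt\varepsilon.$$

The simplex has dimension $r$, so it contains $\Omega(\varepsilon^{-r/4})$ points at pairwise distances greater than $2\sqrt C\,\varepsilon^{1/4}$. Their vertices are distinct, which gives $M=\Omega(\varepsilon^{-r/4})$.

*Upper bound.* By homogeneity and symmetry, $K$ is generated by the features with $\|\mathbf W_l\|_F=1$ for all $l$. These weights range over a product of spheres of dimension $\bar r$. Choose a $\tau$-net with $O(\tau^{-\bar r})$ points. Let $K'$ be the hull of the centered features with weights in the net and arbitrary biases.

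Apply Lemma A.2 to the biases at each net point. Since $N$ is fixed, $K'$ has $O(\tau^{-\bar r})$ vertices.

As shown in Lemma A.1, biases may be taken bounded, and the features are then uniformly Lipschitz in the weights. So every point of $K$ is within $O(\tau)$ of $K'\subset K$. Since $K$ contains a ball about the origin in its linear span, comparing support functions gives $(1-O(\tau))K\subset K'$. Take $\tau$ to be a small multiple of $\varepsilon$ and apply Lemma A.1(3). ∎

**Proof of Theorem 3.4.** For a convex set $S$, let $\operatorname{sxdeg}S$ be the least block size in a description of $S$ as an affine image of the solution set of finitely many linear matrix inequalities. It is infinite if there is no such description. We use three published facts.

1. For $d\ge2$, the property $\operatorname{sxdeg}\le d$ is preserved under affine images, affine preimages, finite intersections, conic hulls, dual cones and polars. It also passes from $S$ to the cone of affine functions that are nonnegative on $S$ [13, Lemma 1.4, Propositions 1.6 and 1.7, Corollary 1.9].
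2. The completely positive cone of order $n$ has $\operatorname{sxdeg}\ge n$ [1, Corollary 16].
3. For $n\ge5$, its dual, the copositive cone, has $\operatorname{sxdeg}=\infty$ [3].

Suppose $S$ gives a reformulation with block size $d$, where we may take $d\ge2$. The inequality $V^*(\lambda)\le c$ holds exactly when $c+t-\lambda^T\mathbf y\ge0$ on $S$. By fact 1, the epigraph of $V^*$ has $\operatorname{sxdeg}\le d$, and so does its projection $\operatorname{dom}V^*=\beta K^\circ$.

Fact 1 then gives the same bound for $K$, for its affine section $F$, for the image $\Phi(F)=\mathcal B_{r+1}$, and for the conic hull of $\mathcal B_{r+1}$. That conic hull is the completely positive cone of order $r+1$, so fact 2 gives $d\ge r+1$. If $r\ge4$, passing to the dual cone contradicts fact 3. ∎
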